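# Near-Optimal Block Complexity of a Randomized Primal-Dual Method for Strongly Convex Programs with Many Blocks and Few Linear Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We minimize a smooth strongly convex function with condition number $\kappa$, plus a convex term that is separable over $N$ blocks, subject to $m$ linear constraints. The randomized primal-dual coordinate method of Zhu and Zhao converges linearly on such problems under global strong metric subregularity. We ask how many block operations are needed without any such condition. When $N$ exceeds a fixed polynomial in $m$ and a logarithmic accuracy parameter, we show that the answer is $N(\sqrt\kappa+\sqrt m)$, up to a polynomial in that parameter. The upper bound is attained by a randomized primal-dual method that needs a bound on a Lagrange multiplier, which enters only logarithmically. Nested cutting-plane methods use about $Nm\sqrt\kappa$ block operations. The lower bound holds for every randomized method that uses block gradients, block proximal maps and block values.

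## 1 Introduction

We study the linear constrained convex program

$$
\text{(P):}\qquad \min\ F(u)=G(u)+\sum_{i=1}^N J_i(u_i)\quad\text{s.t.}\quad \sum_{i=1}^N A_iu_i=b,\qquad u\in\mathbf U=\mathbf U_1\times\dots\times\mathbf U_N .
$$

Here $G$ is smooth and strongly convex and may couple all blocks. Each $J_i$ is convex and possibly non-smooth, and $b\in\mathbb R^m$. The block dimensions are arbitrary.

### 1.1 Motivation

The two applications in Zhu and Zhao (2020) have a positive definite quadratic objective, many variables and very few constraints. Their block-structured versions have the same shape.

**Support vector machines.** In the dual of a structured support vector machine, each training example contributes a block that ranges over a simplex of labels. The kernel couples the blocks, and each unregularized parameter contributes one linear constraint.

**Portfolio problems.** In a multi-account portfolio, each account has its own trading costs and admissible set. Market impact couples the accounts, and fund-wide exposure targets give the linear constraints.

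In both cases the unit of cost is one operation on one block. We want a bound on this cost that involves no subregularity modulus, since that modulus can be arbitrarily bad.

### 1.2 Related works

Randomized primal-dual coordinate methods have sublinear rates in general (Gao, Xu and Zhang, 2016; Luke and Malitsky, 2018). Linear rates are known under metric subregularity or sharpness, and depend on the corresponding constant (Latafat, Freris and Patrinos, 2017; Zhu and Zhao, 2020; Alacaoglu, Fercoq and Cevher, 2020; Lu and Yang, 2021).

With few constraints, cutting planes in the multiplier avoid this constant. Xu (2020) uses $O(m\sqrt\kappa\log^3(1/\varepsilon))$ proximal gradient steps, each of which touches all $N$ blocks. Related schemes appear in Gladin et al. (2021) and Fomin and Gasnikov (2026). Zhang and Lan (2022) obtain the optimal number of gradients, but need either a proximal map that includes the constraints or order $\varepsilon^{-1/2}$ ordinary ones. Dong et al. (2022) accelerate cutting planes for sums whose terms each involve few variables. For explicit linear programs, about $\sqrt m$ interior-point iterations suffice (Lee and Sidford, 2014).

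We borrow several ideas:

- screening constraints with a random sample (Clarkson, 1995);
- randomly perturbed linear optimization (Kalai and Vempala, 2005);
- the minimal mean width position (Giannopoulos and Milman, 2000);
- estimate sequences (Nesterov, 2004) and damped accelerated steps (Carmon et al., 2022).

Our lower bound adapts the wall of Bubeck et al. (2019) and the random chains of Woodworth and Srebro (2016).

### 1.3 Main contributions and outline

Let $\ell$ be the logarithmic parameter defined in (2). Under Assumption 1 below, we prove the following.

1. If $N\ge(2m\ell)^C$ for an absolute constant $C$, then $O(N(\sqrt\kappa+\sqrt m)\ell^8)$ block queries solve (P) with probability $0.9$.
2. If $N\ge m$, then $\Omega(N(\sqrt\kappa+\sqrt{m/\log N}))-N$ block queries are necessary.

The main point is that the two square roots add. Solving a separable constrained subproblem afresh at every accelerated step would multiply them. Our method instead advances the gradient iteration and the multiplier together, with polylogarithmically many passes over the blocks per step. Lemma 3 makes this possible.

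These are results about query complexity. The constant $C$ is large, and we do not claim that the method is practical.

Section 2 gives preliminaries. Section 3 presents the method and its analysis. Section 4 states the complexity bounds, and Section 5 concludes. All proofs are in the supplementary material.

## 2 Preliminaries

### 2.1 Notations and assumptions

We absorb the indicator of $\mathbf U_i$ into $J_i$ and write $J=\sum_iJ_i$. The Lagrangian is $L(u,p)=F(u)+\langle p,Au-b\rangle$. Throughout, $N\ge3$.

**Assumption 1.**

- (H1) Each $\mathbf U_i$ is closed and convex. Each $J_i$ is proper, convex and lower semi-continuous.
- (H2) $G$ is $\mu$-strongly convex and $\nabla G$ is $B_G$-Lipschitz. We put $\kappa=B_G/\mu$.
- (H3) $L$ has a saddle point $(u^*,p^*)$ with $\|p^*\|\le\Omega$, where $\Omega>0$.

Let $F^*=F(u^*)$. We measure error by

$$
\mathcal G(u)=L(u,p^*)-F^*\ \ge\ \tfrac\mu2\|u-u^*\|^2, \tag{1}
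$$

and call $u$ an *$\varepsilon$-solution* if $\mathcal G(u)\le\varepsilon$. Such a point satisfies $\|Au-b\|\le\|A\|\sqrt{2\varepsilon/\mu}$ and $|F(u)-F^*|\le\varepsilon+\Omega\|Au-b\|$.

A method is given $A,b,\mu,B_G,\Omega$, a point $u^0$, and a number $\Delta_0\ge\max\{\mathcal G(u^0),\varepsilon\}$. We set

$$
\ell=\log\frac{Nm\kappa\,(\Delta_0+\Omega^2\|A\|^2/\mu)}{\varepsilon},\qquad \Lambda=\log N. \tag{2}
$$

A *block query* selects an index $i$ and returns one of the following:

- $\nabla_iG(u)$ at a chosen $u\in\mathbf U$;
- $\operatorname{prox}_{tJ_i}(v)$ for chosen $t>0$ and $v$;
- $J_i(v)$ for a chosen $v$.

Only block queries are counted.

### 2.2 Separable model and block gains

The method runs in *stages*. A stage starts from $\bar u$ with $\mathcal G(\bar u)\le\Delta$, where $\varepsilon\le\Delta\le\Delta_0$, and halves this bound. Put

$$
\tilde G(u)=G(u)-\tfrac\mu2\|u-\bar u\|^2,\qquad \bar y=\nabla\tilde G(\bar u),\qquad y^*=\nabla\tilde G(u^*).
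$$

The function $\tilde G$ is convex with $B_G$-Lipschitz gradient. The separable model

$$
M(u;y,p)=J(u)+\tfrac\mu2\|u-\bar u\|^2+\langle y,u-\bar u\rangle+\langle p,Au-b\rangle
$$

is minimized by the *responses* $u_i(y,p)=\operatorname{prox}_{J_i/\mu}(\bar u_i-(y_i+A_i^\top p)/\mu)$. In particular, $u(y^*,p^*)=u^*$.

The *gain* $\varphi_i(y,p)\ge0$ is the decrease in $M$ when $\bar u_i$ is replaced by $u_i(y,p)$. It costs $O(1)$ queries to evaluate. It is a convex, $1/\mu$-smooth function of $y_i+A_i^\top p$, and $\nabla_p\varphi_i=-A_i(u_i(y,p)-\bar u_i)$. Smoothness and nonnegativity give

$$
\varphi_i(y',p')\le2\varphi_i(y,p)+\|y_i'-y_i+A_i^\top(p'-p)\|^2/\mu. \tag{3}
$$

Convexity of $\tilde G$ gives $\sum_i\varphi_i(y^*,p^*)\le\Delta$. By (1), $\|\bar y-y^*\|^2\le2\mu\kappa^2\Delta$. Hence

$$
\textstyle\sum_i\varphi_i(\bar y,p^*)\le4\kappa^2\Delta. \tag{4}
$$

### 2.3 Parameters and cutting planes

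For sufficiently large absolute constants $C_0$ and then $C_1$, set

$$
k=\lceil2\sqrt\kappa+200\sqrt m\,\Lambda\rceil,\quad D=\frac{k}{200\Lambda}\ge1,\quad \bar\Phi=C_0m\ell,\quad R=100\bar\Phi,\quad \sigma=(2m\kappa\ell)^{-C_1}.
$$

"Polynomial", also written $\mathrm{poly}$, means at most $(2m\kappa\ell)^{O(1)}$. In Section 3 we assume $N\ge(2m\kappa\ell)^{C_2}$, with $C_2$ chosen last. Thus every fixed positive power of $N$ that appears dominates every polynomial that appears. "With high probability" means with failure probability at most $\mathrm{poly}/N$.

We use two standard facts. Let $K\subset\mathbb R^d$ be a convex body with a separation oracle. Suppose it lies in a known ball and contains some ball that is smaller by a factor $e^{O(\ell)}$. Each task below takes $(d\ell)^{O(1)}$ oracle calls.

- **(F1)** Find an ellipsoid inside $K$ whose dilation by $(2d)^{O(1)}$ about its center contains $K$ (Grötschel, Lovász and Schrijver, 1988).
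- **(F2)** Suppose that each chosen point $q^l\in K$ is answered by an arbitrary vector $v^l$ with $\|v^l\|\operatorname{diam}K\le e^{O(\ell)}\zeta$. Choose points and convex weights $\lambda_l$ such that $\sum_l\lambda_l\langle v^l,q-q^l\rangle\le\zeta$ for all $q\in K$ (Nemirovski, Onn and Rothblum, 2010).

In particular, (F2) maximizes linear functions to accuracy $\zeta$.

## 3 The method and its convergence analysis

### 3.1 The screening set

Draw $\lceil N^{1/4}\rceil$ independent uniform indices, forming a sample $\mathcal S$. Put $\eta=N^{-2/3}\Delta$ and

$$
Q_0=\{p:\ \|p\|\le2\Omega,\ \varphi_i(\bar y,p)\le\eta\text{ for all }i\in\mathcal S\}.
$$

A separation call for $Q_0$ costs $O(N^{1/4})$ queries.

**Lemma 1 (Screening).** *With probability at least $1-25\kappa^2N^{-1/12}$:*

1. *$Q_0$ contains a ball of radius $\Omega e^{-O(\ell)}$ about $p^*$;*
2. *for every $p\in Q_0$, only $O(m\ell N^{3/4})$ blocks have $\varphi_i(\bar y,p)>7\eta$.*

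From now on we condition on this event.

### 3.2 Random multipliers

The method keeps a convex body $Q\subseteq Q_0$, a vector $\theta$ of accumulated residuals, and an invertible $m\times m$ matrix $Z$. In *$Z$-coordinates*, a multiplier $p$ becomes $Z^{-1}p$ and a residual $\theta$ becomes $Z^\top\theta$. We write $\|p\|_Z=\|Z^{-1}p\|$. For $\xi\sim\mathcal N(0,I_m)$, define

$$
\Psi(\theta)=\mathbb E\max_{q\in Q}\langle\theta+Z^{-\top}\xi,q\rangle .
$$

Let $\delta_\theta(\xi)\in Q$ attain the inner maximum up to $\sigma$. It is computed by a fixed deterministic routine.

The method also keeps a multiplier $c$ and a random multiplier $X=X(\xi)\in Q_0$. It maintains $c\approx\mathbb EX$ and $Z\approx\mathbb E[X\xi^\top]$, with error

$$
\mathrm{err}=\|c-\mathbb EX\|_Z+\|Z^{-1}\mathbb E[X\xi^\top]-I\|.
$$

The update $\operatorname{Mix}(\theta,p,\alpha)$ first estimates $Z^{-1}\mathbb E[\delta_\theta\xi^\top]$ by sampling, to accuracy $\sigma$ in operator norm. Adding $2\sigma I$ to the estimate gives a matrix $H$. The update then sets

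$$
c^+=\frac{c+\alpha p}{1+\alpha},\qquad X^+(\xi)=\frac{X(\xi)+\alpha\delta_\theta(\xi)}{1+\alpha},\qquad Z^+=\frac{Z(I+\alpha H)}{1+\alpha}.
$$

We evaluate $X$ by replaying these updates with a common $\xi$.

**Lemma 2 (Updating the random multiplier).** *Let $Q$ have polynomial $Z$-diameter, and let $0\le\alpha\le1/k$. With high probability:*

1. *$\|v\|_{Z^+}\le(1+\alpha)\|v\|_Z$ for all $v$, and $\mathrm{err}^+\le\mathrm{err}+\alpha(\|p-\mathbb E\delta_\theta\|_Z+3\sigma)$;*
2. *replacing $Z$ by $Z^+$ increases $\Psi(\theta)$ by at most $6m\alpha+\sigma$;*
3. *for $Q=Q_0$, polynomially many separation calls produce initial values $(c,X,Z)$ with $c,X\in Q_0$, $\mathrm{err}\le\sqrt\sigma$ and $\Psi(0)\le3m$. For this $Z$, the $Z$-diameter of $Q_0$ is at most $8m$.*

### 3.3 One stage

**Algorithm 1.** Form $Q=Q_0$ and initialize $(c,X,Z)$ by Lemma 2. Set $x=w=\bar u$, $y=\bar y$, $\theta=0$ and $W^{-1}=25(\kappa^2\Delta+\Omega^2\|A\|^2/\mu)$. While $W<2\bar\Phi/\Delta$, repeat the following steps.

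1. **Gradient.** Set
$$
\tilde x=\frac{kx+w}{k+1},\qquad y'=\frac{ky+\nabla\tilde G(\tilde x)}{k+1},\qquad c'(p)=\frac{kc+p}{k+1}.
$$
2. **Probing.** For each power of two $n\le\ell^2R/\sigma^2$, draw $\lceil300\Lambda^2\rceil$ independent averages of $n$ independent copies of $X$. Do the same for $\delta_\theta$. *Flag* block $i$ if $\varphi_i(y',q)>\vartheta:=N^{-3/5}/W$ at one of these averages $q$. Flags last for one iteration.
3. **Local step.** Compute $(p,z,\gamma)$ by Lemma 4. Put $r=\frac Wk(Az-b)$, $\alpha=\gamma/k$ and $\omega=\gamma(k+1)/(k+\gamma)$.
4. **Primal update.** Set $W^+=(1+\alpha)W$ and
$$
(x^+,w^+,y^+)=(1-\omega)(x,w,y)+\omega\Big(\frac{kx+z}{k+1},\,z,\,y'\Big).
$$
5. **Dual update.** Set $\theta^+=\theta+\gamma r$, apply $\operatorname{Mix}(\theta^+,p,\alpha)$, and then put $Q^+=\{q\in Q:\|q-p\|_{Z^+}\le R\}$.

At termination, return $x$.

We call a state *regular* if it has the following properties. The constants in them are fixed in the proof of Theorem 1.

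- **(R1)** $Q$ has $Z$-diameter at most $2R$. It contains a Euclidean ball of radius $\Omega e^{-O(\ell)}$ about $p^*$.
- **(R2)** $\sup_\xi\|X(\xi)-p^*\|_Z=O(\ell R)$ and $\mathrm{err}\le1/(100\sqrt\Lambda)$.
- **(R3)** There are numbers $a,d$ such that, for all $u\in\mathbf U$,
$$
a+\langle y,u-\bar u\rangle\le\tilde G(u),\qquad d+\tfrac\mu4\|u-w\|^2\le a+M(u;y,c). \tag{5}
$$
Moreover, the potential
$$
\Phi=W\,[L(x,p^*)-d]+\Psi(\theta)-\langle\theta,p^*\rangle
$$
is at most $\bar\Phi-1$.
- **(R4)** $W\|y-y^*\|^2=O(\mu\kappa^2\bar\Phi\ell)$ and $\Omega\|\theta\|\le e^{O(\ell)}$.

Since $p^*\in Q$, we have $\Psi(\theta)\ge\langle\theta,p^*\rangle$. Taking $u=u^*$ in (5) therefore gives

$$
\mathcal G(x)+\tfrac\mu4\|w-u^*\|^2\le\Phi/W. \tag{6}
$$

In $Z$-coordinates, define the trust region

$$
T=\{p\in Q:\ \Psi(\theta+v)\ge\Psi(\theta)+\langle v,p\rangle-D-\tfrac12\ \text{ whenever }\|v\|\le1\}.
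$$

Roughly, $T$ contains the multipliers within Bregman distance $D\ge\sqrt m$ of $\nabla\Psi(\theta)$. The next lemma shows that one round of probing controls all of it.

**Lemma 3 (Probing covers the trust region).** *In a regular state, at most $N^{3/4}\mathrm{poly}$ blocks are flagged. With high probability, every unflagged block satisfies*

$$
\varphi_i(y',q)\le\vartheta\qquad\text{whenever }p\in T\text{ and }\|q-c'(p)\|_Z\le\frac1{20\sqrt\Lambda}.
$$

On this region the unflagged blocks can be replaced by a small sample.

**Lemma 4 (Local step).** *In a regular state, $O(N)$ queries yield $p\in Q$, $z\in\operatorname{dom}J$ and $\gamma\in[0,1]$ such that, with high probability:*

1. *$z$ minimizes $M(\cdot\,;y',c'(p))$ up to $4\sigma/W'$, where $W'=(1+1/k)W$;*
2. *$\Psi(\theta^+)\le\Psi(\theta)+\gamma\langle r,p\rangle-(1-\gamma)D+9\sigma$;*
3. *$p$ is within $Z$-distance $O(\sqrt{R\sigma})$ of both $\nabla\Psi(\theta^+)$ and $\mathbb E\delta_{\theta^+}$.*

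*Moreover, $\Omega\|r\|\le e^{O(\ell)}$.*

**Lemma 5 (Descent inequality).** *Start an iteration from a regular state, and suppose the conclusions of Lemmas 2–4 hold. Then the next state satisfies (5),*

$$
\Phi^+\le\Phi+7m\alpha-\tfrac12(1-\gamma)D,\qquad\text{and}\qquad\|p-p^*\|_{Z^+}\le R/3 .
$$

Thus a full step multiplies $W$ by $1+1/k$, while a step with small $\gamma$ lowers the potential by order $D$.

## 4 Block complexity

### 4.1 Upper bounds

**Theorem 1 (Complexity of the staged method).** *Let Assumption 1 hold and let $N\ge(2m\kappa\ell)^{C_2}$. With probability at least $0.95$, repeated stages of Algorithm 1 return an $\varepsilon$-solution within*

$$
O\big(N(\sqrt\kappa+\sqrt m)\,\ell^2\log^4N\big)
$$

*block queries.*

An outer proximal loop removes the polynomial dependence on $\kappa$ from the condition on $N$.

**Theorem 2 (Arbitrary condition number).** *There is an absolute constant $C$ with the following property. If Assumption 1 holds and $N\ge(2m\ell)^C$, a randomized method returns an $\varepsilon$-solution with probability at least $0.9$, using*

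$$
O\big(N(\sqrt\kappa+\sqrt m)\,\ell^8\big)
$$

*block queries.*

### 4.2 Lower bound

**Theorem 3 (Optimality up to logarithms).** *There is an absolute constant $c_0>0$ with the following property. For all $N\ge m\ge1$ and $\kappa\ge1$, there is a family of instances satisfying Assumption 1, with $\ell=O(\log(N\kappa))$, on which every randomized method with success probability $2/3$ makes at least*

$$
c_0N\Big(\sqrt\kappa+\sqrt{m/\log N}\Big)-N
$$

*block queries in the worst case.*

## 5 Conclusions

For strongly convex problems (P) with sufficiently many blocks, the optimal number of passes over the blocks is $\sqrt\kappa+\sqrt m$, up to logarithmic factors. No error bound is needed. In this regime, as many as $\kappa$ linear constraints increase the worst-case cost only by logarithmic factors.

Our dependence on $1/\varepsilon$ is polylogarithmic, which is weaker than a strict linear rate. We also leave open the complexity for small $N$, and whether $B_G$ can be replaced by blockwise smoothness constants.

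## Supplementary material

### A Proof of Lemma 1

By (4), at most $12\kappa^2N^{2/3}$ blocks have $\varphi_i(\bar y,p^*)>\eta/3$. The sample misses all of them with probability at least $1-24\kappa^2N^{-1/12}$. In that case (3) shows that $Q_0$ contains the ball about $p^*$ of radius

$$
\rho=\min\{\Omega,\sqrt{\mu\eta/3}/\|A\|\}=\Omega e^{-O(\ell)}.
$$

Take a $\rho$-net of the ball of radius $2\Omega$, with $e^{O(m\ell)}$ points. By a union bound, the following holds with probability $1-1/N$. At every net point where all sampled gains are at most $3\eta$, only $O(m\ell N^{3/4})$ gains exceed $3\eta$.

For $p\in Q_0$, inequality (3) shows that its nearest net point has all sampled gains at most $3\eta$. A second use of (3) proves part 2. ∎

### B Proof of Lemma 2

Work in $Z$-coordinates and write $\delta=\delta_\theta$. Polynomially many samples suffice to estimate $H$. For an orthogonal projector $\Pi$, put

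$$
\chi(\xi)=\tfrac12\langle\Pi\xi,\ \delta(\xi)-\delta(\xi-2\Pi\xi)\rangle+\sigma .
$$

Near-optimality of the two maximizers gives $\chi\ge0$. If the law of a Gaussian vector $\xi'$ is invariant under $I-2\Pi$, then

$$
\mathbb E\chi(\xi')=\mathbb E\langle\Pi\xi',\delta(\xi')\rangle+\sigma. \tag{7}
$$

Taking $\Pi$ of rank one shows that $H_s=(H+H^\top)/2\succeq0$.

**Part 1.** Since $H_s\succeq0$, we have $\|(I+\alpha H)^{-1}\|\le1$. Both claims follow from $(Z^+)^{-1}=(1+\alpha)(I+\alpha H)^{-1}Z^{-1}$.

**Part 2.** Let $\Pi$ project onto the eigenspaces of $H_s$ with eigenvalue below $2$. The new perturbation has covariance

$$
(1+\alpha)^2[(I+\alpha H)(I+\alpha H)^\top]^{-1}\preceq(1+\alpha)^2(I+2\alpha H_s)^{-1}\preceq(I+\alpha\Pi)^2 .
$$

Put $\xi'=(I+\alpha\Pi)\xi$. The Gaussian mean of a convex function increases with the covariance. So, using (7), the increase in $\Psi(\theta)$ is at most

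$$
\mathbb E\langle\xi'-\xi,\delta(\xi')\rangle+\sigma\le\alpha\,\mathbb E\chi(\xi')+\sigma .
$$

Let $j=\operatorname{rank}\Pi$. The log density ratio of $\xi'$ to $\xi$, evaluated at $\xi'$, is at most

$$
(\alpha+\alpha^2/2)(\|\Pi\xi\|^2-j)+j\alpha^2.
$$

With probability $1-N^{-2}$ we have $\|\Pi\xi\|^2-j\le7\sqrt m\Lambda$, and then the ratio is at most $2$. The remaining event contributes at most $\sigma$ to $\mathbb E\chi(\xi')$, by Cauchy–Schwarz. Therefore

$$
\mathbb E\chi(\xi')\le2\,\mathbb E\chi(\xi)+\sigma\le2(2m+3m\sigma+\sigma)+\sigma\le6m .
$$

**Part 3.** Let $\{c+Bv:\|v\|\le1\}\subseteq Q_0$ be the ellipsoid from (F1). Start with $X=c+B\xi/\|\xi\|$ and $Z=Z_0=\mathbb E[X\xi^\top]$. The $Z_0$-diameter of $Q_0$ is $(2m)^{O(1)}$.

As long as $\operatorname{tr}H>2m$, apply $\operatorname{Mix}(0,p,\alpha)$ with $\alpha=1/(km)$, where $p$ is a sample mean within $\sigma$ of $\mathbb E\delta_0$. We have

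$$
\det(I+\alpha H)\ge\det(I+\alpha H_s)\ge1+2\alpha m,
$$

so each update raises $\log|\det Z|$ by at least $\alpha m/2$.

While $\mathrm{err}\le1/2$, we also have $\|Z_0^{-1}Z\|\le2\|Z_0^{-1}\mathbb E[X\xi^\top]\|=(2m)^{O(1)}$. Hence $\sum\alpha=O(\log2m)$. By part 1, the diameter stays polynomial and $\mathrm{err}\le\sqrt\sigma$ throughout.

At termination, $\Psi(0)\le\mathbb E\langle\xi,\delta_0\rangle+\sigma\le3m$. Finally, $\Psi(0)\ge\|q-q'\|/\sqrt{2\pi}$ for all $q,q'\in Q_0$, which bounds the diameter. ∎

### C Proof of Lemma 3

**Step 1: Few blocks are flagged.** By (6), (R4) and $W\Delta\le2\bar\Phi$, the quantity $W\|y'-\bar y\|^2/\mu$ is polynomial. So at most $N^{3/5}\mathrm{poly}$ blocks have $\|y_i'-\bar y_i\|^2/\mu>\vartheta/2$.

Also $14\eta\le\vartheta/2$. By (3), any other block flagged at $q$ has $\varphi_i(\bar y,q)>7\eta$. There are $O(\Lambda^3)$ probes, and all lie in $Q_0$. Lemma 1 gives the count.

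**Step 2: A one-sided estimate.** Work in $Z$-coordinates. Let $K_i=\{q:\varphi_i(y',q)\le\vartheta\}$ and $\tau=1/(100\Lambda)$. With high probability, for every unflagged $i$, each probe distribution gives mass at most $\tau$ to the complement of $K_i$.

Fix such an $i$. Let $o$ be an affine function that is nonnegative on $K_i$ and has unit gradient $e$. We claim that, for $Y=o(X)$ and for $Y=o(\delta_\theta)$,

$$
\mathbb EY_-\le(\mathbb EY_++\sigma)/10. \tag{8}
$$

Put $t=\mathbb EY_++\sigma$ and take independent copies $Y_1,\dots,Y_n$. Consider the events

$$
\{\min\nolimits_jY_j<-2nt\},\qquad\{\textstyle\sum_j(Y_j)_+\le2nt\}.
$$

The second has probability at least $1/2$, by Markov's inequality. Both events are decreasing, so they are positively correlated, by Harris's inequality. If both occur, the corresponding probe lies outside $K_i$. Thus the first event has probability at most $2\tau$, which gives

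$$
\mathbb P(Y<-2nt)\le4\tau/n .
$$

The case $n=1$ of the probing also gives $\mathbb P(Y<0)\le\tau$. In particular, $Y_-$ is at most the length of the range of $Y$, which is $O(\ell R)$. Integrating the tail over at most $\Lambda$ dyadic scales gives $\mathbb EY_-\le2t\tau+8t\tau\Lambda\le t/10$. This proves (8).

**Step 3: The margin at $c$.** Write $\xi_e=\langle e,\xi\rangle$. By (R2), $\mathbb E[o(X)\xi_e]\ge1/2$. The event $|\xi_e|>2\sqrt\Lambda$ contributes at most $\sigma$ to this expectation, because the event is symmetric and $o(X)$ has polynomial range. Hence $\mathbb E|o(X)|\ge1/(5\sqrt\Lambda)$. By (8),

$$
o(c)\ge\tfrac9{11}\mathbb E|o(X)|-\sigma-\mathrm{err}\ge\frac1{8\sqrt\Lambda}. \tag{9}
$$

**Step 4: The violation on $T$.** Let $s=1/(4\sqrt\Lambda)$. Let $g(\xi)=\exp(-s\xi_e-s^2/2)$ be the density of $\xi-se$ relative to $\xi$. Near-optimality of $\delta_\theta$ gives the first inequality below, and $\delta_\theta\in Q$ gives the second:

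$$
\Psi(\theta-se)\le\mathbb E[g\,\langle\theta+\xi,\delta_\theta\rangle]+\sigma,\qquad
\Psi(\theta)\ge\mathbb E[g\,\langle\theta+\xi+se,\delta_\theta\rangle].
$$

For $p\in T$, taking $v=-se$ in the definition of $T$ now yields

$$
s\,o(p)\ge s\,\mathbb E[g\,o(\delta_\theta)]-D-\tfrac12-\sigma .
$$

When $|\xi_e|\le2\sqrt\Lambda$, we have $1/2\le g\le2$. The complementary event has probability at most $4N^{-2}$ under both laws. With $Y=o(\delta_\theta)$, whose range has length at most $2R$, inequality (8) gives

$$
\mathbb E[gY]\ge\tfrac14\mathbb EY_+-2\,\mathbb EY_--O(RN^{-2})\ge-\sigma .
$$

Thus $o(p)\ge-2D/s=-k/(25\sqrt\Lambda)$. Combining this with (9),

$$
o(c'(p))\ge\frac k{k+1}\Big(\frac18-\frac1{25}\Big)\frac1{\sqrt\Lambda}\ge\frac1{20\sqrt\Lambda}.
$$

The closed convex set $K_i$ is the intersection of the half-spaces $\{o\ge0\}$ that contain it. The lemma follows. ∎

### D Proof of Lemma 4

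Responses are $1/\mu$-Lipschitz in $y+A^\top p$, and they equal $u^*$ at $(y^*,p^*)$. So every scaled residual below has Euclidean norm at most $e^{O(\ell)}/\Omega$. By (R2), $\|Z\|\le4\Omega$. We now work in $Z$-coordinates, where these residuals and $\theta$ have norm $e^{O(\ell)}$.

**Step 1: An empirical version of $\Psi$.** Draw Gaussian vectors $\xi_1,\dots,\xi_S$ in independent opposite pairs, and let $\hat\Psi$ be the corresponding empirical average. By Gaussian concentration and a net argument, a polynomial $S$ gives $|\hat\Psi-\Psi|\le\sigma$ on a ball of radius $e^{O(\ell)}$, with high probability. We take this ball large enough to contain all arguments used below.

Compute $\psi$ with $|\psi-\hat\Psi(\theta)|\le\sigma$. For $\mathbf q=(q_j)\in Q^S$, put

$$
p(\mathbf q)=\frac1S\sum_jq_j,\qquad \mathcal D(\mathbf q)=\psi-\frac1S\sum_j\langle\theta+\xi_j,q_j\rangle\ge-\sigma .
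$$

Then

$$
\Psi(\theta')\ge\Psi(\theta)+\langle\theta'-\theta,p(\mathbf q)\rangle-\mathcal D(\mathbf q)-3\sigma. \tag{10}
$$

So the convex body $\mathcal T=\{\mathbf q\in Q^S:\mathcal D(\mathbf q)\le D\}$ is mapped into $T$. It contains a copy of $Q^S$ shrunk by $e^{-O(\ell)}$ toward a minimizer of $\mathcal D$. Hence (F2) applies to it.

**Step 2: A sampled cutting-plane run.** The concave function

$$
f(q)=W'\min_uM(u;y',c'(q))
$$

has gradient $\frac Wk(Au(y',c'(q))-b)$.

By Lemma 3 and $\varphi_i\ge0$, each unflagged block has $\|A_i(u_i-\bar u_i)\|\le20\sqrt\Lambda\,\vartheta$ at all $q\in T$. We query every flagged block and a fresh sample of $N^{4/5}\mathrm{poly}$ unflagged blocks. By Hoeffding's inequality, this estimates $\nabla f(q)$ to accuracy $\sigma/R$.

Apply (F2) on $\mathcal T$ to the estimated gradients of $f(p(\mathbf q))-\mathcal D(\mathbf q)$. The whole run takes fewer than $N$ queries. It gives points $\mathbf q^l$ and weights $\lambda_l$. Put $p^l=p(\mathbf q^l)$, $\bar{\mathbf q}=\sum_l\lambda_l\mathbf q^l$ and $p=p(\bar{\mathbf q})$. For all $\mathbf q\in\mathcal T$,

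$$
\sum_l\lambda_l\langle\nabla f(p^l),p(\mathbf q)-p^l\rangle-\mathcal D(\mathbf q)+\mathcal D(\bar{\mathbf q})\le3\sigma. \tag{11}
$$

**Step 3: Primal recovery.** For a flagged block, let $z_i=\sum_l\lambda_lu_i(y',c'(p^l))$. For each unflagged block, draw $l$ independently with law $\lambda$ and let $z_i=u_i(y',c'(p^l))$. This costs $O(N)$ queries.

The function $f_z(q)=W'M(z;y',c'(q))$ is affine, has gradient $r$, and majorizes $f$. Relative to $\bar u_i$, an unflagged block contributes

$$
-W'\varphi_i(y',c'(p^l))+\tfrac Wk\langle A_i(z_i-\bar u_i),q-p^l\rangle .
$$

Its values on $Q$ and its gradient are bounded by $N^{-3/5}\mathrm{poly}$. So the sum of these contributions is within $N^{-1/10}\mathrm{poly}\le\sigma$ of its mean, uniformly on $Q$. Using convexity for the flagged blocks,

$$
f_z(q)\le\sum_l\lambda_l[f(p^l)+\langle\nabla f(p^l),q-p^l\rangle]+\sigma .
$$

With (11) and concavity of $f$, this gives

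$$
f_z(p(\mathbf q))-\mathcal D(\mathbf q)\le f(p)-\mathcal D(\bar{\mathbf q})+4\sigma\qquad(\mathbf q\in\mathcal T). \tag{12}
$$

Taking $\mathbf q=\bar{\mathbf q}$ proves part 1.

**Step 4: The step length.** Since $f(p)\le f_z(p)$, inequality (12) bounds $\langle r,p(\mathbf q)-p\rangle-\mathcal D(\mathbf q)$ on $\mathcal T$ by $4\sigma-\mathcal D(\bar{\mathbf q})$. The constraint $\mathcal D\le D$ is strictly feasible, so it has a Lagrange multiplier $\nu\ge0$. Dividing the Lagrangian bound by $1+\nu$ shows that

$$
\hat\Psi(\theta+\gamma r)-\psi-\gamma\langle r,p\rangle+(1-\gamma)D+\gamma\mathcal D(\bar{\mathbf q})
$$

is at most $4\sigma$ at $\gamma=1/(1+\nu)$.

This expression is convex in $\gamma$. One-dimensional search, with polynomially many separation calls, finds $\gamma\in[0,1]$ at which it is at most $5\sigma$. Hence

$$
\Psi(\theta^+)\le\Psi(\theta)+\gamma\langle r,p\rangle-(1-\gamma)D-\gamma\mathcal D(\bar{\mathbf q})+8\sigma. \tag{13}
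$$

This proves part 2.

Since $\mathcal D(\bar{\mathbf q})\le D$, inequalities (10) and (13) give

$$
\Psi(\theta^++v)\ge\Psi(\theta^+)+\langle v,p\rangle-11\sigma\qquad(\|v\|\le1).
$$

The same inequality holds with $\mathbb E\delta_{\theta^+}$ in place of $p$. Gaussian smoothing makes $\nabla\Psi$ Lipschitz with constant $2R$. Taking $\|v\|=\sqrt{\sigma/R}$ proves part 3. ∎

### E Proof of Lemma 5

If $z$ minimizes a $\mu$-strongly convex function $f$ up to $e$, then

$$
f(u)\ge f(z)-2e+\tfrac\mu4\|u-z\|^2\quad\text{for all }u. \tag{14}
$$

**Step 1: The undamped step.** Let $t=1/(k+1)$ and $x'=(1-t)x+tz$. Let $\tilde G_1$ be the linearization of $\tilde G$ at $\tilde x$, and put $F_1=F-\tilde G+\tilde G_1$. Define

$$
a'=(1-t)a+t\tilde G_1(\bar u),\qquad d'=a'+M(z;y',c'(p))-8\sigma/W' .
$$

By Lemma 4 and (14), the tuple $(a',d',z,y',c'(p))$ satisfies (5). Applying the old inequality (5) at $u=z$ gives

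$$
d'+8\sigma/W'\ge(1-t)\big(d+\tfrac\mu4\|z-w\|^2\big)+t\,[F_1(z)+\langle p,Az-b\rangle].
$$

Since $x'-\tilde x=t(z-w)$, smoothness and convexity give

$$
F(x')\le(1-t)F(x)+tF_1(z)+\tfrac12B_Gt^2\|z-w\|^2 .
$$

Because $k\ge2\sqrt\kappa$, we have $B_Gt^2/2\le(1-t)\mu/4$. Subtracting the two displays and multiplying by $W'$ yields

$$
W'[L(x',p^*)-d']\le W[L(x,p^*)-d]+\langle p^*-p,r\rangle+8\sigma .
$$

**Step 2: Damping.** We have $(1-\omega)W^+=(1-\gamma)W$, $\omega W^+=\gamma W'$ and $c^+=(1-\omega)c+\omega c'(p)$. Define $a^+$ and $d^+$ by the same convex combination. Convexity preserves (5) and gives

$$
W^+[L(x^+,p^*)-d^+]\le W[L(x,p^*)-d]+\gamma\langle p^*-p,r\rangle+8\sigma .
$$

Add part 2 of Lemma 4. Before $Z$ and $Q$ are changed, the potential is at most $\Phi-(1-\gamma)D+17\sigma$.

Changing $Z$ adds at most $6m\alpha+\sigma$, by Lemma 2. Shrinking $Q$ adds nothing. Since $18\sigma\le\gamma/k+(1-\gamma)/2$, the descent inequality follows.

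**Step 3: Localization.** In the old $Z$-coordinates, let

$$
h(\xi)=\max_{q\in Q}\langle\theta^++\xi,q-p^*\rangle.
$$

This function is nonnegative and $2R$-Lipschitz. By Step 2, $\mathbb Eh\le\bar\Phi=R/100$. For a unit vector $e$, Gaussian integration by parts gives $\mathbb E[h\xi_e^2]\le\mathbb Eh+2R$. Therefore

$$
\langle e,\nabla\Psi(\theta^+)-p^*\rangle=\mathbb E[h\xi_e]\le\sqrt{\mathbb Eh\,(\mathbb Eh+2R)}\le0.15R .
$$

Part 3 of Lemma 4 gives $\|p-p^*\|_Z\le R/6$. Part 1 of Lemma 2 completes the proof. ∎

### F Proof of Theorem 1

**The initial state.** By (3) and (4), $\bar u$ minimizes $M(\cdot\,;\bar y,c)$ up to $e=8\kappa^2\Delta+9\Omega^2\|A\|^2/\mu$. By (14), the inequalities (5) hold with $a=G(\bar u)$ and $d=a+M(\bar u;\bar y,c)-2e$. Also

$$
L(\bar u,p^*)-d\le3\Omega\|A\|\sqrt{2\Delta/\mu}+2e\le1/W.
$$

So the initial state is regular, with $\Phi\le3m+1$.

**Induction.** Each iteration multiplies $W$ by $1+\alpha$, so the stopping rule gives $\sum\alpha=O(\ell)$. While the states remain regular, Lemma 5 gives

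$$
0\le\Phi\le3m+1+7m\sum\alpha-\tfrac D2\sum(1-\gamma).
$$

Hence $\Phi\le\bar\Phi-1$ if $C_0$ is large. The number of iterations is

$$
\sum\gamma+\sum(1-\gamma)=O(k\ell+m\ell/D)=O(k\ell).
$$

The other parts of regularity are also preserved.

- **(R1).** Initially $\|Z^{-1}\|\le e^{O(\ell)}/\Omega$, and Lemma 2 preserves a bound of this form. By Lemma 5, no truncation removes a point within $Z^+$-distance $R/2$ of $p^*$.
- **(R2).** By Lemma 2, $\sup\|X-p^*\|_Z$ increases by at most $2\alpha R$ per iteration. By Lemmas 2 and 4, $\mathrm{err}\le\sqrt\sigma+O(\ell\sqrt{R\sigma})$.
- **(R4).** We have $W^+y^+=Wy+\alpha W\nabla\tilde G(\tilde x)$. By (6), $W\|y-y^*\|^2$ increases by at most $4\alpha\mu\kappa^2\bar\Phi$ per iteration. Lemma 4 bounds each increment of $\theta$.

**Cost.** At termination, (6) gives $\mathcal G(x)\le\Delta/2$. Generating the probes takes $N^{1/4}\mathrm{poly}$ queries, and evaluating all gains at them takes $O(N\Lambda^3)$. The rest of an iteration takes $O(N)$ queries.

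There are $O(\ell)$ stages, so the total is $O(Nk\ell^2\Lambda^3)$. The total failure probability is $N^{-1/12}\mathrm{poly}\le0.05$. ∎

### G Proof of Theorem 2

If $\kappa\le m$, use Theorem 1. If $A=0$, use the accelerated proximal gradient method. Otherwise let $\lambda=B_G/m>\mu$ and

$$
\bar F(u)=F(u)+\Omega\|Au-b\|+\frac{\lambda}{2\|A\|^2}\|Au-b\|^2 .
$$

This function is $\mu$-strongly convex, and its minimum $F^*$ is attained at $u^*$. Its Moreau envelope $\min_u\{\bar F(u)+\frac\lambda2\|u-v\|^2\}$ is $\lambda$-smooth and $\mu/2$-strongly convex. The gradient of the envelope is $\lambda(v-\hat u)$, where $(\hat u,\hat s)$ solves

$$
\min_{u,s}\ \Big[G(u)+\tfrac\lambda2\|u-v\|^2+\tfrac\lambda2\|s\|^2\Big]+J(u)+\Omega\|A\|\|s\|\quad\text{s.t.}\quad Au+\|A\|s=b. \tag{15}
$$

Problem (15) has the form (P), with $N+1$ blocks and condition number at most $m+1$. We have $\|\hat s\|\le\|\hat u-u^*\|\le\|v-u^*\|$. Since $s$ is unrestricted, a multiplier exists. Optimality in $s$ bounds its norm by $\Omega+\lambda\|v-u^*\|/\|A\|$.

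Put $\rho^2=(\Delta_0+\Omega^2\|A\|^2/\mu)/\mu$, and suppose $\|v-u^*\|\le e^{O(\ell)}\rho$. Start from $u^0$ and the corresponding feasible $s$, whose error is at most $e^{O(\ell)}\mu\rho^2$. Theorem 1 then finds $\hat u$ to any accuracy $\zeta=e^{-O(\ell)}\rho$, using $O(N\sqrt m\,\ell^6)$ queries.

Repeat this $O(\ell)$ times, and select an output that is within $2\zeta$ of more than half of the outputs. It has accuracy $3\zeta$, except with probability $e^{-C'\ell}$ for any prescribed constant $C'$.

Now run Nesterov's method on the envelope with these approximate gradients. Let $\bar\kappa=2\lambda/\mu$. By Schmidt, Le Roux and Bach (2011, Proposition 4), its iterates satisfy

$$
\|v_t-u^*\|=O\big(\sqrt{\bar\kappa}\,(1-\bar\kappa^{-1/2})^{t/2}\rho+\bar\kappa^{3/2}\zeta\big).
$$

This justifies the assumed bound on the query points. After $O(\sqrt{\kappa/m}\,\ell)$ steps we obtain $v$ with $\|v-u^*\|\le e^{-C'\ell}\rho$.

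Solve (15) once more at this $v$, to error $e^{-2C'\ell}\mu\rho^2$. The output $(u,s)$ is within $O(e^{-C'\ell}\rho)$ of $(u^*,0)$. The objective of (15) dominates $F(u)$, and its optimal value is at most $F^*+\frac\lambda2\|v-u^*\|^2$. Both multiplier terms are $O(\kappa e^{-C'\ell}\mu\rho^2)$. So $\mathcal G(u)\le\varepsilon$ when $C'$ is large.

The total cost is $O(N\sqrt\kappa\,\ell^8)$, and the failure probability is below $0.1$. ∎

### H Proof of Theorem 3

We give two distributions of instances, one for each term. By averaging over the random bits, it suffices to consider deterministic methods. A term that is bounded by a constant is absorbed by the $-N$ in the statement.

**Step 1: The term $N\sqrt\kappa$.** Let $h=\lfloor\sqrt{(\kappa-1)/128}\rfloor$, $A=0$ and $b=0$. Let $J_i$ be the indicator of $\mathbf U_i$, the ball of radius $\sqrt h$. Independently in each block, choose a uniformly random orthonormal family $v_1,\dots,v_h$. With $t_0=1$ and $t_j=\langle v_j,u_i\rangle$, put

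$$
G_i(u_i)=\tfrac12\|u_i\|^2+\frac{\kappa-1}8\sum_{j=1}^h\Big(t_{j-1}-t_j-\frac1{2h}\Big)_+^2,\qquad G=\sum_iG_i .
$$

Then $G$ is $1$-strongly convex and $\kappa$-smooth.

If $|t_j|\le1/(4h)$ for all $j\ge q$, then $\nabla G_i$ depends only on $v_1,\dots,v_q$. Answer the $q$-th gradient query to a block using only the first $q$ terms of the sum. In sufficiently high block dimension, all these answers are correct with probability $0.95$. With the same probability, the output has $t_h\le1/4$ in every block queried fewer than $h$ times.

In such a block, $G_i\ge(\kappa-1)/(128h)\ge h$, whereas $G_i(\sum_jv_j)=h/2$. So $Nh$ queries are needed for $\varepsilon=h/4$. Here $u^0=0$ and $\Delta_0=N\kappa$.

**Step 2: The instance for $N\sqrt{m/\log N}$.** Put $\beta=6\sqrt{\log N/m}$, $h=\lfloor1/(4\beta)\rfloor$ and $\tau=4\beta$. We may assume $h\ge12$. Choose a uniformly random orthonormal family $v_1,\dots,v_h$ in $\mathbb R^m$. For $0\le j\le h$, define

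$$
Y_j=\tau\sum_{l\le j}(h+2-l)v_l,\qquad K^{(j)}=\operatorname{conv}\bigcup_{0\le l\le j}B(Y_l,\,2-l/h),\qquad K=K^{(h)} .
$$

Define half-spaces $H_l=\{\pi:\langle e_l,\pi\rangle\le b_l\}$ by

$$
(e_1,b_1)=(-v_1,-(h+1)\tau),\qquad(e_l,b_l)=(v_{l-1}-v_l,\tau)\ \ (2\le l\le h),\qquad(e_{h+1},b_{h+1})=(v_h,\tau).
$$

Choose distinct uniformly random indices $i_1,\dots,i_{h+1}$. Let $K_{i_l}=K\cap H_l$, and let $K_i=K$ for all other blocks. Take $J_i$ to be the support function of $K_i$, take $G=\frac12\|u\|^2$, and impose $\sum_iu_i=0$.

All $K_i$ lie in the ball of radius $N$. Summing the optimality conditions shows that $-p^*\in K$. So we may take $\Omega=N$, $u^0=0$ and $\Delta_0=N^3$.

We have $\sum_le_l=0$, $\sum_lb_l=-\tau$ and $\sum_l\|e_l\|^2=2h$. Setting $u_{i_l}=te_l$ and all other blocks to zero gives

$$
F^*\le\min_{t\ge0}(-t\tau+ht^2)\le-N^{-2}. \tag{16}
$$

**Step 3: A simulated oracle.** A proximal query amounts to a projection onto $K_i$. A value query amounts to linear maximization over $K_i$. Gradient queries carry no information.

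The simulator keeps a level $j$, initially $0$. When block $i_{j+1}$ is queried, it increases $j$, and it stops if $j=h$. It answers using $K^{(j)}\cap H_l$ for the blocks $i_l$ with $l\le j$, and using $K^{(j)}$ for all other blocks.

Each answer is certified by a point $\pi\in K^{(j)}$ and a normal vector $n$ to $K^{(j)}$ at $\pi$. For a block $i_l$ with $l\le j$, the certificate also includes a normal vector to $H_l$. This decomposition exists because $Y_l\in H_l\cap\operatorname{int}K^{(j)}$.

Given the data revealed so far, each $v_l$ with $l>j$ is uniform on a sphere in a space of dimension at least $m/2$. The component of $\pi$ in that space has norm at most $2$. Thus each of the inequalities

$$
|\langle v_l,n\rangle|\le\beta\|n\|,\qquad|\langle v_l,\pi\rangle|\le2\beta\qquad(l>j) \tag{17}
$$

fails with probability at most $2e^{-m\beta^2/4}=2N^{-9}$.

Suppose (17) holds. For $l>j$,

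$$
\langle Y_l-Y_{l-1},n\rangle\le(h+1)\tau\beta\|n\|\le\|n\|/h .
$$

The radii decrease by $1/h$ at each step, so $n$ is also normal to $K$ at $\pi$. Moreover, $\pi\in H_l$ for all $l\ge j+2$. Hence the simulated answer is the true answer.

**Step 4: Conclusion.** At each level, the next hidden index is uniform among at least $N/2$ candidates. So, conditionally on the past, the level lasts more than $N/4$ queries with probability at least $1/2$. By Hoeffding's inequality, $Nh/16$ queries reach level $h$ with probability at most $e^{-h/8}<1/4$.

If level $h$ is not reached, then block $n=u_{i_{h+1}}$ of the output satisfies $|\langle v_h,n\rangle|\le\beta\|n\|$, except with probability $2N^{-9}$. For $n\ne0$, the point $Y_{h-1}+n/\|n\|$ then lies in $K\cap H_{h+1}$. Hence, also for $n=0$,

$$
J_{i_{h+1}}(n)\ge\langle Y_{h-1},n\rangle+\|n\|\ge\langle Y_h,n\rangle .
$$

Every other $K_i$ contains $Y_h$. So $F(u)\ge\langle Y_h,Au\rangle$, and (16) gives

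$$
\mathcal G(u)\ge N^{-2}-2N\|Au\|.
$$

An $\varepsilon$-solution has $\|Au\|\le\sqrt{2N\varepsilon}$. For $\varepsilon=N^{-10}$ this is a contradiction. Thus $Nh/16$ queries succeed with probability less than $1/3$.

Taking the harder of the two distributions proves the theorem. ∎

## References

- Alacaoglu, A., Fercoq, O., and Cevher, V. (2020). Random extrapolation for primal-dual coordinate descent. arXiv:2007.06528.
- Bubeck, S., Jiang, Q., Lee, Y. T., Li, Y., and Sidford, A. (2019). Complexity of highly parallel non-smooth convex optimization. arXiv:1906.10655.
- Carmon, Y., Hausler, D., Jambulapati, A., Jin, Y., and Sidford, A. (2022). Optimal and adaptive Monteiro–Svaiter acceleration. *NeurIPS*.
- Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM* 42.
- Dong, S., Jiang, H., Lee, Y. T., Padmanabhan, S., and Ye, G. (2022). Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811.
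- Fomin, I., and Gasnikov, A. V. (2026). Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441.
- Gao, X., Xu, Y., and Zhang, S. (2016). Randomized primal-dual proximal block coordinate updates. arXiv:1605.05969.
- Giannopoulos, A., and Milman, V. (2000). Extremal problems and isotropic positions of convex bodies. *Israel Journal of Mathematics* 117.
- Gladin, E., Sadiev, A., Gasnikov, A., Dvurechensky, P., Beznosikov, A., and Alkousa, M. (2021). Solving smooth min-min and min-max problems by mixed oracle algorithms. arXiv:2103.00434.
- Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.
- Kalai, A., and Vempala, S. (2005). Efficient algorithms for online decision problems. *Journal of Computer and System Sciences* 71.
- Latafat, P., Freris, N. M., and Patrinos, P. (2017). A new randomized block-coordinate primal-dual proximal algorithm for distributed optimization. arXiv:1706.02882.
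- Lee, Y. T., and Sidford, A. (2014). Path finding methods for linear programming. *FOCS*.
- Lu, H., and Yang, J. (2021). Nearly optimal linear convergence of stochastic primal-dual methods for linear programming. arXiv:2111.05530.
- Luke, D. R., and Malitsky, Y. (2018). Block-coordinate primal-dual method for the nonsmooth minimization over linear constraints. arXiv:1801.04782.
- Nemirovski, A., Onn, S., and Rothblum, U. G. (2010). Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research* 35.
- Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.
- Schmidt, M., Le Roux, N., and Bach, F. (2011). Convergence rates of inexact proximal-gradient methods for convex optimization. *NeurIPS*.
- Woodworth, B., and Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.
- Xu, Y. (2020). First-order methods for problems with O(1) functional constraints can have almost the same convergence rate as for unconstrained problems. arXiv:2010.02282.
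- Zhang, Z., and Lan, G. (2022). Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization. arXiv:2210.05807.
- Zhu, D., and Zhao, L. (2020). Linear convergence of randomized primal-dual coordinate method for large-scale linear constrained convex programming. *ICML*; arXiv:2008.12946.
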